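# Identifying Macro Causal Effects in C-DMGs over Finite-State Systems with Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-directed mixed graphs (C-DMGs) describe causal relations, including feedback, between groups of variables. Their do-calculus for feedback assumes an input/output structural causal model (ioSCM), in which a loop responds only to the equilibrium values of its inputs. A loop with several equilibria can also remember how its inputs reached those values, and the calculus can then return a wrong answer. We solve the identification problem without this assumption. We consider discrete-time, finite-state systems that come to rest under every intervention held from the start, and of which only the equilibrium is observed. We characterize their equilibria and give a sound and complete separation criterion. Our main result is a necessary and sufficient graphical criterion, decidable in polynomial time, for identifying a conditional macro causal effect from any family of positive observational and experimental distributions. It says that a loop with memory must be treated as confounded with every time-varying cluster upstream of it. Completeness is over all finite state spaces and lags: when the criterion fails, two systems agree on all the data and disagree on the effect. The theorem also covers finite-valued ioSCMs, as the case in which no loop has memory.

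## 1 Introduction

Many studies measure a system after its feedback processes have settled. Without feedback, it is known exactly which causal effects such data determine. The do-calculus (Pearl, 1995) and the C-component algorithm (Tian and Pearl, 2002) are complete (Huang and Valtorta, 2006; Shpitser and Pearl, 2006a,b), and so are their extensions to several experiments (Lee et al., 2019; Kivva et al., 2022, 2023). For feedback, Forré and Mooij (2020) introduced ioSCMs, with a sound calculus based on σ-separation and a sound identification algorithm. Building on acyclic cluster graphs (Anand et al., 2023), Ferreira and Assaad (2025b) carried this calculus to C-DMGs. Their completeness theorem concerns one rule at a time, and they leave the exact characterization of identifiable effects open.

Their motivating example is the mutual reinforcement of poor mental health and substance use. Such a loop may have both a healthy and an unhealthy equilibrium, and a passing episode of stress may decide which one is reached. An ioSCM permits several solutions, but it requires the choice between them to depend only on the loop's own latent variables and the final values of its inputs. This requirement is a substantive one.

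**Example 1.** Consider binary clusters with $X\to Y$, $X\to W$ and $Y\rightleftarrows W$. Let $X(0)=1$, and let $X(t)$ equal one fair coin for all $t\ge1$. Starting from $Y(0)=W(0)=0$, put
$$Y(t)=X(t-1)\vee W(t-1),\qquad W(t)=X(t-1)\vee Y(t-1).$$
This system settles under every intervention. At equilibrium,
$$\Pr(Y=1\mid X=0)=1,\qquad \Pr(Y=1\mid do(X=0))=0 .$$
Rule 2 equates these two quantities in every ioSCM on the graph, as in Example 3 of Ferreira and Assaad (2025b). Positivity is not the issue. If $Y$ and $W$ are each independently frozen at a fair coin with small probability, the distribution is positive and the gap stays close to one.

Earlier work relates dynamics to causal models under unique stable equilibria (Mooij et al., 2013), shows that limits of trajectories solve static equations (Bongers et al., 2022), and represents dependence on initial conditions (Blom et al., 2019). Boeken and Mooij (2026) give a calculus for stochastic differential equations under unique solvability, and Dadgostari and Nazemi (2026) study adjustment and linear identification in equilibrium games. Unobserved histories (Aalen et al., 2016) and equilibrium selection (Tamer, 2003) are both known obstacles to inference. We know of no exact identification criterion that allows equilibria to depend on history.

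We give one for discrete-time, finite-state systems that settle under every intervention held from the start. The modeler may declare that some clusters are constant in time and that some loops have no memory. Neither declaration is required. The results are the following.

- We characterize the equilibria of these systems by a weakening of the compatibility condition of ioSCMs.
- We give a separation criterion that is sound and complete for macro conditional independence at equilibrium.
- We determine exactly which conditional macro effects are identifiable from a given family of positive observational and experimental distributions. The test runs in polynomial time and returns a formula.

The completeness statements hold for all cluster sizes, with state spaces and lags finite but unrestricted. Section 2 defines the model, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendix.

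## 2 Preliminaries

Let $\mathcal G=(\mathbb C,\mathbb E)$ be a C-DMG. Its vertices are clusters, and it may have directed edges, bidirected edges, cycles and self-loops. The *state* $V_i$ of cluster $i$ is the joint value of its variables. A self-loop means $i\to i$ and counts as a directed cycle. Bidirected self-loops play no role.

Capital letters denote sets of clusters. We write $\mathcal G[T]$ for the induced subgraph and $\mathrm{Pa}(T)$ for the parents of $T$ in $\mathcal G$. The set $\mathrm{An}_T(Y)$ consists of the ancestors of $Y$ in $\mathcal G[T]$, including $Y$. A set $A\subseteq T$ is *ancestral in $T$* if $\mathrm{An}_T(A)=A$. We abbreviate "strongly connected component" to SCC. A *C-component* is a connected component for the bidirected edges.

**Definition 1 (Marked C-DMG).** A marking of $\mathcal G$ is a pair of disjoint sets $B,H\subseteq\mathbb C$ such that $\mathrm{Pa}(B)\subseteq B$ and $\mathcal G[B]$ has no directed cycle.

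The *baseline* clusters $B$ are constant in time. Loops that meet $H$ are allowed to have memory. The marking $B=\emptyset$, $H=\mathbb C$ assumes nothing.

**Definition 2 (Equilibrating system).** Each cluster has a finite set of at least two states. There are finitely many mutually independent latent *sources*. Each source is attached to some clusters, any two of which are joined by a bidirected edge. We write $L_T$ for the sources attached to clusters of $T$.

A baseline cluster has state $f_i(V_{\mathrm{Pa}(i)},L_i)$ at all times. For any other cluster, the states at times $t\le0$ are functions of $L_i$, and for $t\geq 1$,
$$V_i(t)=f_i\big(V_{\mathrm{Pa}(i)}(t-1),\dots,V_{\mathrm{Pa}(i)}(t-\gamma),N_i(t)\big).$$
The lag $\gamma$ is finite, and the shock $N_i(t)$ is a function of $L_i$ and $t$ that is eventually constant in $t$. Functions are measurable and may ignore arguments.

The intervention $do(z)$ *clamps* $V_Z(t)$ at $z$ at all times. We require every trajectory to be eventually constant, for every value of the sources and every intervention, including the empty one.

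From now on, $\Pr(\cdot\mid do(z))$ is the law of the final states.

**Definition 3 (Equilibrium maps and compatibility).** For $T\subseteq\mathbb C$, let $e^T(v,\ell)$ be the final state of $T$ when the sources equal $\ell$ and all other clusters are clamped at their values in $v$. It depends only on $v_{\mathrm{Pa}(T)\setminus T}$ and $\ell_T$. A subset $T'\subseteq T$ is *compatible with $T$* if, for all $v$ and $\ell$,
$$v_T=e^T(v,\ell)\ \Longrightarrow\ v_{T'}=e^{T'}(v,\ell).$$
The system *respects $H$* if, for every $T$, each SCC of $\mathcal G[T]$ disjoint from $H$ is compatible with $T$.

Compatibility says that $T'$ would have ended in the same state had its inputs been held at their final values throughout. It holds, for instance, if the stationary equations of $T'$ always have a unique solution. Below, a *system* is an equilibrating system that respects $H$. We write
$$Q[T](v)=\Pr\big(v_T=e^T(v,L)\big)=\Pr\big(v_T\mid do(v_{\mathbb C\setminus T})\big).$$

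The available experiments form a family $\mathcal Z$ of subsets of $\mathbb C$. Observational data correspond to $\emptyset\in\mathcal Z$.

**Definition 4 (Identifiability).** Let $X,Y,W$ be disjoint, with $Y\neq\emptyset$. Consider any two systems on the same state spaces that have the same strictly positive distribution $\Pr(v_{\mathbb C\setminus Z}\mid do(z))$ for every $Z\in\mathcal Z$ and every $z$. The macro effect $\Pr(y\mid do(x),w)$ is *identifiable from $\mathcal Z$* if all such pairs agree on it wherever both define it.

## 3 Identification of Macro Causal Effects with Multiple Equilibria

We first determine which compatibility conditions follow from the dynamics. We encode them in a projection of the graph, from which we read conditional independences, identification formulas and obstructions to identification.

### 3.1 The equilibria of a system

**Theorem 1 (Characterization of equilibrium maps).** The equilibrium maps of a system satisfy the following for every $T$.

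- **(E1)** A set $T'\subseteq T$ is compatible with $T$ if $\mathrm{Pa}(T')\cap T\subseteq T'\cup B$.
- **(E2)** A singleton $\{i\}\subseteq T$ is compatible with $T$ if $i$ has no self-loop.
- **(E3)** An SCC of $\mathcal G[T]$ is compatible with $T$ if it is disjoint from $H$.

Conversely, suppose the sources are finite-valued. Then every family of maps $e^T(v_{\mathrm{Pa}(T)\setminus T},\ell_T)$ satisfying (E1)–(E3) is the family of equilibrium maps of a system with the same states and sources.

Condition (E3) restates the modeler's assumption, so the dynamics contribute only (E1) and (E2). In an ioSCM, by contrast, every subset of $T$ is compatible with $T$.

### 3.2 The H-separation in C-DMGs

**Definition 5 (Scope and H-projection).** An SCC of $\mathcal G[T]$ is *hysteretic* if it meets $H$ and contains a directed cycle. For a cluster $i$ in the SCC $K$ of $\mathcal G[T]$, its *scope* is
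$$S_T(i)=\begin{cases}\mathrm{An}_T(K)\setminus B&\text{if $K$ is hysteretic},\\ K&\text{otherwise.}\end{cases}$$
The *H-projection* $\mathcal H[T]$ is $\mathcal G[T]$ with an added edge $i\leftrightarrow j$ for every $i\in T$ and $j\in S_T(i)\setminus\{i\}$.

The scope lists the clusters whose sources can influence which equilibrium $K$ selects, beyond their effect on its final inputs. The projection is taken after restricting to $T$, because clamping can break a loop or block a transient. For $H=\emptyset$, the graph $\mathcal H[\mathbb C]$ is the SC-projection of Ferreira and Assaad (2025a,b).

**Definition 6 (H-separation).** Let $\mathcal H[A]_{\underline W}$ be $\mathcal H[A]$ without the directed edges leaving $W$. For disjoint $X,Y,W\subseteq T$, put $A=\mathrm{An}_T(X\cup Y\cup W)$. We say that $W$ *H-separates* $X$ and $Y$ in $T$ if no path of any orientation joins $X$ to $Y$ in $\mathcal H[A]_{\underline W}$.

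This is the pruning test for d-separation (Darwiche, 2009), applied to the projection.

**Theorem 2 (Soundness and completeness of H-separation).** Let $T=\mathbb C\setminus Z$. If $W$ H-separates $X$ and $Y$ in $T$, then $V_X$ and $V_Y$ are independent given $V_W$ under $do(z)$ in every system. Otherwise this independence fails in some system whose interventional distributions are all positive.

### 3.3 An identification algorithm

For the effect $\Pr(y\mid do(x),w)$, let $A=\mathrm{An}_{\mathbb C\setminus X}(Y\cup W)$. Let $R$ be the set of clusters joined to $Y$ by a path in $\mathcal H[A]_{\underline W}$, including $Y$. The *required components* are the C-components of $\mathcal H[A]$ contained in $R$. They partition $R$.

For a required component $D$ and a set $T\supseteq D$, the procedure $\mathrm{Reduce}(D,T)$ repeats two steps until $T$ stops changing, and then returns $T$.

1. Replace $T$ by $T'=\mathrm{An}_T(D)$. Its kernel is
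$$Q[T']=\sum_{v_{T\setminus T'}}Q[T].\tag{1}$$
2. Replace $T$ by the C-component $T'$ of $\mathcal H[T]$ that contains $D$. List the SCCs $K_1,K_2,\dots$ of $\mathcal G[T]$ in topological order and put $T_j=K_1\cup\dots\cup K_j$. Then
$$Q[T']=\prod_{j:\,K_j\subseteq T'}\frac{Q[T_j]}{Q[T_{j-1}]},\tag{2}$$
where each $Q[T_j]$ is a marginal of $Q[T]$ and $Q[\emptyset]=1$.

These are the operations of Tian and Pearl (2002), in the cyclic form of Forré and Mooij (2020), performed on the H-projection.

**Theorem 3 (Soundness).** Suppose that for each required component $D$ there is $Z\in\mathcal Z$ with $D\cap Z=\emptyset$ and $\mathrm{Reduce}(D,\mathbb C\setminus Z)=D$. If the data are positive, then (1) and (2) compute each $Q[D]$ from them. Moreover, whenever $\Pr(w\mid do(x))>0$,
$$\Pr(y\mid do(x),w)=\frac{\sum_{v_{R\setminus(Y\cup W)}}\prod_D Q[D]}{\sum_{v_{R\setminus W}}\prod_D Q[D]},\tag{3}$$
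where the products run over the required components.

**Example 2.** Let $X_1\to M_1\to Y\leftarrow M_2\leftarrow X_2$, with self-loops on $M_1$ and $M_2$, $B=\emptyset$ and $H=\mathbb C$. For the joint effect of $X_1$ and $X_2$ on $Y$, the required components are $\{M_1\}$, $\{M_2\}$ and $\{Y\}$. Two separate experiments suffice, although both mediators have memory:
$$\Pr(y\mid do(x_1,x_2))=\sum_{m_1,m_2}\Pr(m_1\mid do(x_1))\Pr(m_2\mid do(x_2))\Pr(y\mid do(x_1),m_1,m_2).$$

### 3.4 Non-identifiability: a complete graphical characterization

**Definition 7 (H-hedge).** An *H-hedge* for $D$ is a set $F\supsetneq D$ such that $\mathrm{An}_F(D)=F$ and $\mathcal H[F]$ has a single C-component.

The following is the main result.

**Theorem 4 (Complete identification).** For every marked C-DMG and every family $\mathcal Z$, the following are equivalent.

1. The effect $\Pr(y\mid do(x),w)$ is identifiable from $\mathcal Z$ in the sense of Definition 4.
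2. For each required component $D$, some $Z\in\mathcal Z$ is disjoint from $D$ and meets every H-hedge for $D$.
3. For each required component $D$, some $Z\in\mathcal Z$ is disjoint from $D$ and satisfies $\mathrm{Reduce}(D,\mathbb C\setminus Z)=D$.

The conditions can be tested in time polynomial in $|\mathbb C|$ and $|\mathcal Z|$. If they fail, there are two systems, positive under every intervention, that agree on all experiments in $\mathcal Z$ and disagree on the effect for every $x$.

Thus no further rule or formula can identify an effect on which the algorithm fails.

For observational data the criterion takes a familiar form. A *hedge* for $(X,Y)$ (Shpitser and Pearl, 2006a) is a pair of subgraphs $\mathcal F'\subseteq\mathcal F$ with three properties:

- each is connected by its bidirected edges;
- their directed edges form forests oriented towards the same set of roots, which lies in $\mathrm{An}_{\mathbb C\setminus X}(Y)$;
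- $\mathcal F$ meets $X$ and $\mathcal F'$ does not.

**Corollary 1.** The effect $\Pr(y\mid do(x))$ is identifiable from positive observational data if and only if $\mathcal H[\mathbb C]$ contains no hedge for $(X,Y)$.

**Example 3.** Consider the front-door graph $X\to M\to Y$, $X\leftrightarrow Y$, with $B=\{X\}$ and $H=\{M,Y\}$. If only $M$ has a self-loop, the projection adds nothing and the front-door formula remains valid. If $Y$ has a self-loop, the projection adds $M\leftrightarrow Y$ and the effect is not identifiable.

**Example 4.** Memory also matters away from the causal paths. Let $X\leftrightarrow U\to M\to Y$, $M\leftrightarrow Y$ and $X\to Y$, with a self-loop on $M$ and $B=\emptyset$. If $H=\emptyset$, adjusting for $\{U,M\}$ identifies the effect of $X$ on $Y$. If $M\in H$, then $\{X,U,M,Y\}$ is an H-hedge for $\{U,M,Y\}$, and the effect is not identifiable.

When $H=\emptyset$, the counterexamples behind Theorem 4 satisfy every compatibility condition. This gives the memoryless case.

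**Corollary 2.** With $B=H=\emptyset$, the criterion of Theorem 4 is also necessary and sufficient for identifiability over finite-valued ioSCMs with independent latent variables and no input variables, whatever the cluster sizes. In particular, over that class, $\Pr(y\mid do(x))$ is identifiable from positive observational data exactly when there is no SC-hedge, that is, no hedge in the SC-projection.

## 4 Conclusion

For finite-state systems that settle, the possibility of history-dependent equilibria has an exact graphical cost. Each loop with memory must be treated as confounded with its time-varying ancestors. With that change, C-components identify every conditional macro effect that the available experiments determine.

The results have three limitations. First, the counterexamples use large state spaces and long lags. More may be identifiable for fixed alphabets, for monotone or smooth mechanisms, or when loops outside $H$ are assumed to have unique solutions. Second, interventions are held from the start, so interventions that begin later or are released are not covered. Third, only final states are observed. Deciding which histories must be recorded to remove an H-hedge remains open.

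## A Appendix

### A.1 Additional notation and properties

Sums of bits are modulo 2. A source is *private* if it is attached to one cluster. Each construction below places the state of a cluster in one of its variables. Its other variables can be independent constant-in-time coins, so cluster sizes are irrelevant.

**Property 1 (Scopes).** *If $i\in T'\subseteq T$, then $S_{T'}(i)\subseteq S_T(i)$. If $S_T(i)\subseteq T'$, then $i$ has the same scope and the same SCC in $T'$ as in $T$.*

*Proof.* SCCs and ancestor sets grow with $T$, and an SCC containing a hysteretic SCC of a smaller set is hysteretic. This gives the inclusion. A scope contains its SCC. Since $\mathrm{Pa}(B)\subseteq B$, a directed path starting outside $B$ never enters $B$. Hence every member of $S_T(i)$ reaches $i$ inside $S_T(i)$, which gives the second claim. ∎

It follows that $\mathcal H[T']$ is a subgraph of $\mathcal H[T]$. It also follows that scopes do not change on passing to an ancestral subset of $T$ or to a union of C-components of $\mathcal H[T]$. In particular, a required component $D$ is connected by the bidirected edges of $\mathcal H[D]$, so step 2 of Reduce is well defined.

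**Property 2 (Kernels).** *Suppose the maps $e^T$ satisfy (E1)–(E3).*

*(a) Formula (1) holds for every $T'$ ancestral in $T$.*

*(b) If $T'$ is a union of C-components of $\mathcal H[T]$, then $Q[T]=Q[T']\,Q[T\setminus T']$.*

*(c) If in addition $Q[T]>0$, then (2) holds.*

*Proof.* (a) By (E1), $e^{T'}$ gives the $T'$-coordinates of $e^T$, and it does not depend on $v_{T\setminus T'}$.

(b) We claim that
$$v_T=e^T(v,\ell)\iff v_S=e^S(v,\ell)\ \text{ for every scope } S=S_T(i),\ i\in T.\tag{4}$$
Every scope is compatible with $T$. This follows from (E1) if its SCC is hysteretic, from (E2) if the SCC contains no cycle, and from (E3) if the SCC misses $H$. This proves the forward implication.

Conversely, let $v$ satisfy the right side. Define $v'$ by $v'_T=e^T(v,\ell)$ and $v'=v$ elsewhere. Then $v'$ also satisfies the right side. If the SCC $K$ has scope $S$, every cluster of $\mathrm{Pa}(S)\setminus S$ lies outside $T$ or in an SCC preceding $K$. Induction in topological order gives $v=v'$, proving (4).

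By Property 1 and (4), the event defining $Q[T]$ is the intersection of the events defining $Q[T']$ and $Q[T\setminus T']$. These two events depend on disjoint sets of sources, so they are independent.

(c) Each $T_j$ is ancestral in $T$, and $T'\cap T_j$ is a union of C-components of $\mathcal H[T_j]$. If $K_j\subseteq T'$, part (b) gives
$$\frac{Q[T_j]}{Q[T_{j-1}]}=\frac{Q[T'\cap T_j]}{Q[T'\cap T_{j-1}]}.$$
The product of these ratios telescopes to $Q[T']$. ∎

The next property is the main tool for completeness. Up to independent erasures, it lets an SCC behave in an arbitrary way for each of its possible scopes, without violating compatibility.

A *label scheme* has finitely many *layers* and finite-valued sources allowed by $\mathcal G$. In each layer, cluster $i$ has a *label* in a set $\Lambda_i=\{0,1\}^{k_i}$, with $k_i\ge0$. For each pair $(K,S)$ that occurs as an SCC of some $\mathcal G[T]$ together with its scope, the scheme has a *rule*. The rule computes all labels of $K$ from $L_S$ and the labels of $\mathrm{Pa}(K)\setminus K$.

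To *run the scheme on $T$*, fix the labels outside $T$ and process the SCCs in topological order. For each SCC $K$, apply its rule. Then, independently for each layer, *erase* $K$ with some probability, replacing its labels in that layer by fresh fair bits.

**Property 3 (Realization).** *For every label scheme there are maps $e^T$, with finite-valued sources and with states made of the labels and some finite registers, such that:*

*(a) $T'\subseteq T$ is compatible with $T$ unless $T'$ contains a hysteretic SCC of $\mathcal G[T]$ without containing its scope. In particular, (E1)–(E3) hold.*

*(b) Under every intervention, the labels are distributed as in a run. The erasure probabilities are less than one and depend only on $\mathcal G$, the SCC and the label sets of the layer.*

*(c) Under every intervention, the unclamped registers are independent of the labels. Their law is positive and depends only on $\mathcal G$, the label sets and the intervention.*

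*Proof.* We perform the following construction independently for each layer.

*Rings.* Let $\Gamma$ be a set of at least two clusters with $\mathcal G[\Gamma]$ strongly connected, and let $i\in\Gamma$. We build a *ring* $(\Gamma,i)$. Choose a closed directed walk in $\mathcal G[\Gamma]$ that starts at $i$, uses no self-loop and visits all of $\Gamma$. Number its positions $p$ modulo its length $\lambda$, and fix a set $\Sigma$ of size $(\lambda+1)(|\Lambda_i|+1)$.

The cluster at position $p$ receives a register $s_p\in\Sigma$ and a private random map $\phi_p:\Sigma\to\Sigma$. This map sends one uniformly chosen point to an independent uniformly chosen point and fixes all others. The *ring equations* are $s_p=\phi_p(s_{p-1})$.

Cluster $i$ receives two further private sources. One is a uniformly random linear order on $\Sigma$. The other is a map $\omega:\Sigma\to\Lambda_i\cup\{\bot\}$, uniform among those that take each value exactly $\lambda+1$ times. The *output* of the ring is $\omega(s_0)$.

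A solution of the ring equations is determined by $s_0$. The set $\Phi$ of values of $s_0$ that give solutions omits at most $\lambda$ points of $\Sigma$. So each $\beta\in\Lambda_i\cup\{\bot\}$ is the output of some solution. To *set the ring to $\beta$* is to take the solution with output $\beta$ whose $s_0$ comes first in the order. The joint law of $\omega$ and the order is invariant under permutations of $\Phi$. Therefore:
$$\text{given the maps }\phi_p,\text{ the chosen }s_0\text{ is uniform on }\Phi,\text{ for every }\beta.\tag{5}$$

*The maps.* Define $e^T$ by processing the SCCs $K$ of $\mathcal G[T]$ in topological order, as follows.

1. For every ring with $\Gamma\not\subseteq K$, compute its registers in $K$ from the ring equations. This is possible because, going backwards along the walk, one reaches a cluster of $\mathrm{Pa}(K)\setminus K$. Call $i\in K$ *overridden* if some such ring $(\Gamma,i)$ has an output other than $\bot$.
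2. If every member of $K$ is overridden, set all rings with $\Gamma\subseteq K$ to $\bot$. The label of each $i\in K$ is the sum of the outputs other than $\bot$ of the rings $(\Gamma,i)$.
3. Otherwise, take the labels of $K$ from its rule, and set all rings with $\Gamma\subsetneq K$ to $\bot$. If $|K|\ge2$, set each ring $(K,i)$ to the element of $\Lambda_i$ that makes the label of $i$ equal to the sum of the outputs other than $\bot$ of the rings $(\Gamma,i)$.

This procedure reads only the states of $\mathrm{Pa}(K)\setminus K$ and the sources of the scope of $K$. It depends on $T$ only through $K$ and that scope.

*Proof of (a).* Let $v_T=e^T(v,\ell)$. It suffices to show that $v$ obeys the procedure for each SCC $K'$ of $\mathcal G[T']$. Let $K\supseteq K'$ be the corresponding SCC of $\mathcal G[T]$. If $K'=K$, the hypothesis and Property 1 show that the scopes agree, and so do the procedures.

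Suppose $K'\subsetneq K$. All ring equations hold at positions in $K$, so $v$ obeys step 1 for $K'$. Every $i\in K'$ is overridden relative to $K'$. If $K$ used step 2, it is overridden by the same ring as for $K$. If $K$ used step 3, it is overridden by the ring $(K,i)$. So $K'$ uses step 2. In both cases $K$ set all rings inside $K'$ to $\bot$ and made each label equal to the required sum. Hence $v$ obeys step 2 for $K'$.

*Proof of (b) and (c).* Fix an intervention, with unclamped set $T$, and condition on all maps $\phi_p$. Call a ring *broken* if $\Gamma\not\subseteq T$. A ring that meets an SCC $K$ of $\mathcal G[T]$ is broken exactly when $\Gamma\not\subseteq K$.

The registers of broken rings are now constants. For $i\in T$, the outputs of the broken rings $(\Gamma,i)$ are therefore independent, uniform on $\Lambda_i\cup\{\bot\}$, and independent of the scheme's sources. So the SCCs use step 2 independently, each with a probability below one that depends only on the numbers of rings and the label sets. Given that an SCC uses step 2, its labels are independent and uniform. This proves (b), and shows that the law of the labels does not depend on the maps $\phi_p$.

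The value to which an unbroken ring is set depends only on the labels and the broken outputs. These are independent of the map $\omega$ and the order of every unbroken ring. By (5), given the maps $\phi_p$, the labels and the broken outputs, the unbroken rings are independent and uniform on their solutions. Hence the registers are independent of the labels, and their law does not involve the rules.

Finally, any prescribed register values satisfy the ring equations at all unclamped positions with positive probability. They are then forced or chosen with positive probability. This proves (c). ∎

We use layers of a particular form. A layer is *tuned to $T$* if its bits belong to clusters of $T$ and are given by equations without circular dependence. An equation at $i$ may read:

- bits of the same layer at parents of $i$;
- labels of any layer at parents outside the SCC of $i$ in $\mathcal G[T]$;
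- private sources of $i$, and sources placed on bidirected edges of $\mathcal H[T]$ at $i$.

A source on an edge of $\mathcal G$ is attached to both endpoints. A source on an added edge $i\leftrightarrow j$, with $j\in S_T(i)$, is private to $j$.

In a run on any set, cluster $i$ uses its equations if its current scope equals $S_T(i)$. Otherwise it displays private fair bits. By Property 1, this defines valid rules. Call $i$ *active* in the layer if it is unclamped, has scope $S_T(i)$, and is not erased. The active set is independent of the scheme's sources. Active clusters satisfy their equations, and inactive unclamped clusters display fresh fair bits.

We always include one extra layer consisting of a private fair bit at each cluster, so that every cluster has at least two states. By Property 3 and Theorem 1, every such scheme then yields a system.

**Property 4 (Output layer).** *Let $W\subseteq N\subseteq T$ and $A=\mathrm{An}_T(N)$. Let $i_0,\dots,i_n$ be a path in $\mathcal H[A]_{\underline W}$, with $n\ge0$ and $i_n\in N\setminus W$. For $j\in A$, let $m_j$ be a bit computed from sources and from labels of other layers, all readable at $j$ in a layer tuned to $T$.*

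*There is a layer tuned to $T$ with a bit $o_j$ at each $j\in A$ and no other bits in $W$. It uses the $m_j$ of active clusters and otherwise only independent randomness. Put $\chi_{N'}=(-1)^{\sum_{j\in N'}o_j}$ for $N'\subseteq N$. Conditionally on $m$ and the other layers:*

*(a) in every run, the unclamped bits of the layer have a positive law;*

*(b) in a run on $T$, the mean of $\chi_N$ is $c\,(-1)^{\sum_j m_j}$ for a constant $c>0$;*

*(c) in a run on $T$, if $i_n\notin N'$, the mean of $\chi_{N'}$ does not depend on $m_{i_0}$, and it is zero if $i_0\in N'$.*

*Proof.* For each $j\in A\setminus N$, choose a child $h(j)\in A$ closer to $N$. This gives a forest with roots $N$.

Give each edge of the path an independent fair bit. On a bidirected edge, this bit is a source read by both endpoints. On a directed edge, it is a private source of the tail. The tail displays it as an extra label bit, and the head reads the displayed bit. No tail lies in $W$. Let $\tau_j$ be the sum of the path bits read by $j$, and set
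$$o_j=m_j+\tau_j+\varepsilon_j+\sum_{i:\,h(i)=j}o_i,$$
where the $\varepsilon_j$ are private Bernoulli$(1/3)$ bits. The displayed path bits are independent and fair, so these noises give (a).

For (b), suppose first that all of $A$ is active. The path bits cancel, and $\sum_{j\in N}o_j=\sum_{j\in A}(m_j+\varepsilon_j)$. If some cluster is inactive, take the last inactive cluster on its route to $N$. That cluster's fresh bit occurs exactly once in the sum, so the mean is zero. Thus $c=3^{-|A|}\Pr(\text{all of $A$ is active})$.

For (c), fix the active set. Let $U$ consist of the clusters whose route to $N$ is entirely active and ends in $N'$. Then $\sum_{j\in N'}o_j$ equals $\sum_{j\in U}(m_j+\tau_j+\varepsilon_j)$ plus fresh bits of inactive clusters. Note that $i_n\notin U$.

If $i_0\in U$, some edge of the path has exactly one endpoint in $U$. It contributes an independent fair bit, so the mean is zero. If $i_0\notin U$, the sum does not involve $m_{i_0}$. If moreover $i_0\in N'$, then $i_0$ is inactive, and its fresh bit makes the mean zero. ∎

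### A.2 Proof of Theorem 1

*Necessity.* Clamp $\mathbb C\setminus T$. Under the hypothesis of (E1), every parent of $T'$ outside $T'$ is clamped or baseline, so it equals its final value at all times. Clamping it there leaves the trajectory of $T'$ unchanged. This proves (E1), and also (E2) for baseline clusters.

Any other cluster without a self-loop has final state $f_i(v_{\mathrm{Pa}(i)},\dots,v_{\mathrm{Pa}(i)},N_i(\infty))$, where $v_{\mathrm{Pa}(i)}$ is the final state of its parents. This proves (E2). Condition (E3) holds by definition.

*Sufficiency.* We let the transients carry all upstream information, as in the flooding protocols of distributed computing. Give each baseline cluster the mechanism $e^{\{i\}}$. In every other cluster, name two states $0$ and $1$. Such a cluster starts in state $0$ and, when unclamped, proceeds as follows.

At times 1 and 2 it displays $0$ and then $1$. A parent is therefore clamped or baseline exactly when its states at these two times agree. Call such a parent *constant*. The *record* of $i$ consists of its name, the value $\ell_i$, and the names and states of its constant parents. There are finitely many sets of records, so we can code them by binary words of a common length $\mu$.

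Next come $n=|\mathbb C|$ rounds of $\mu$ steps. In each round, $i$ displays the code of the set made of its own record and all records displayed by its nonconstant parents in the previous round. Put $t^*=n\mu+3$ and $\gamma=t^*$. The shock $N_i(t)=(L_i,\min(t,t^*+1))$ supplies a clock, and the lag lets $i$ reread its parents' messages. No self-loop is needed.

Let $T$ be the unclamped set and $U_i=\mathrm{An}_T(i)\setminus B$. After the rounds, $i$ has exactly the records of $U_i$. It thus knows $U_i$, $\ell_{U_i}$ and the states of $\mathrm{Pa}(U_i)\setminus U_i$. At time $t^*$ it displays the $i$-coordinate of $e^{U_i}$. Afterwards it copies its previous state if it has a self-loop. Otherwise it applies $e^{\{i\}}$ to the previous states of its parents.

By (E2) and the acyclicity of $\mathcal G[B]$, the baseline states agree with $e^T$. By (E1), each $U_i$ is compatible with $T$, so the whole state of $T$ at time $t^*$ is $e^T$. By (E2), it never changes again. The equilibrium maps are therefore the given ones, and (E3) says that the system respects $H$. ∎

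### A.3 Proof of Theorem 2

Let $R$ be the set of clusters joined to $Y$ in $\mathcal H[A]_{\underline W}$. It is a union of C-components of $\mathcal H[A]$. By Property 2, the law of $V_A$ is $Q[R]\,Q[A\setminus R]$. Apart from clamped states, the first factor involves only $R\cup W$, and the second involves only $(A\setminus R)\cup W$. If $R\cap X=\emptyset$, summing out $A\setminus(X\cup Y\cup W)$ leaves a function of $(y,w)$ times a function of $(x,w)$. This proves soundness.

Otherwise, apply Property 4 with $N=X\cup Y\cup W$, a path from $X$ to $Y$, and $m=0$. The resulting system is positive by Properties 3(c) and 4(a). Property 4(c) gives $\mathbb E[\chi_X\chi_{W'}]=0$ for every $W'\subseteq W$. The registers and the extra layer are independent of the output layer, so $\mathbb E[\chi_X\mid V_W]=0$. Conditional independence would then give $\mathbb E[\chi_X\chi_Y\chi_W]=0$, contradicting Property 4(b). ∎

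### A.4 Proof of Theorem 3

The experiment $Z$ provides the positive kernel $Q[\mathbb C\setminus Z]$. By Property 2, each step of Reduce computes the next kernel, which is again positive. So each $Q[D]$ is determined by the data.

Under $do(x)$, the law of $V_A$ is $Q[R]\,Q[A\setminus R]$, and $Q[R]=\prod_DQ[D]$. As in A.3, the two factors share only states in $W\cup X$, and $Y\subseteq R$. The contribution of the second factor cancels when we condition on $w$, leaving (3). ∎

### A.5 Proof of Theorem 4

**Equivalence of 2 and 3.** Let $D\subseteq T$. By Property 1, an H-hedge for $D$ contained in $T$ survives both steps of Reduce. Conversely, the set returned by Reduce is either $D$ or an H-hedge for $D$. This proves the equivalence. Each call makes $O(|\mathbb C|)$ rounds of reachability computations, which gives the time bound.

Theorem 3 shows that 3 implies 1. It remains to build two systems when 3 fails at a required component $D$. The use of parities follows Shpitser and Pearl (2006a), and the use of one structure per experiment follows Lee et al. (2019).

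Put $T_*=\mathbb C\setminus X$. For $Z_r\in\mathcal Z$, put $T_r=\mathbb C\setminus Z_r$. Call $r$ *matching* if $D\subseteq T_r$ and $S_{T_r}(d)=S_{T_*}(d)$ for every $d\in D$.

For matching $r$, the set $F_r=\mathrm{Reduce}(D,T_r)$ is an H-hedge for $D$. It meets $X$. Otherwise it would lie in $A$ and be connected by bidirected edges of $\mathcal H[A]$, whereas $D$ is a C-component of that graph.

**Step 1: one layer for each matching experiment.** Fix a matching $r$ and write $F=F_r$. For each $j\in F\setminus D$, choose a child $h(j)\in F$ closer to $D$ along directed edges. Also choose a neighbor $a(j)$ closer to $D$ along the bidirected edges of $\mathcal H[F]$, and place a fair source bit $u_j$ on $j\leftrightarrow a(j)$.

Layer $r$ is tuned to $T_r$. It has one bit $b_j$ at each $j\in F\setminus D$. Its equations are
$$b_i=u_i+\delta_i\quad(i\in F\setminus D),\qquad\text{where}\quad \delta_i=\sum_{j:\,h(j)=i}b_j+\sum_{j:\,a(j)=i}u_j\quad(i\in F).$$
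Define $\Delta_r=\sum_{d\in D}\delta_d$. Since $\sum_{i\in F}\delta_i=\sum_{j\in F\setminus D}(b_j+u_j)$, we have
$$\Delta_r=\sum_{i\in F\setminus D}(b_i+u_i+\delta_i).\tag{6}$$

The bits $\sigma_i=u_i+\sum_{j:\,a(j)=i}u_j$, for $i\in F\setminus D$, are an invertible triangular transform of the $u_j$. They are therefore independent and fair.

Consider any run and fix the active set. Each active $b_i$ is $\sigma_i$ plus earlier bits of the layer. Each inactive $b_i$ is clamped or fresh. So the unclamped bits $b_i$ are independent and fair, whatever the active set. If all of $F\setminus D$ is active, (6) gives $\Delta_r=0$. If some $i$ is inactive, then $\sigma_i$ occurs in (6) and has no influence on $b$, so $\Delta_r$ is fair and independent of $b$.

Write $b^r$ for the bits of layer $r$. Let $\rho_r>0$ be the probability that all of $F_r\setminus D$ is active in a run on $T_r$. By Property 3(b), it does not depend on the clamped values or on the other layers. Since $F_r\setminus D$ meets $X$,
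$$\mathbb E\big[(-1)^{\Delta_r}\mid b^r\big]=\begin{cases}\rho_r&\text{in a run on }T_r,\\ 0&\text{in a run on }T_*.\end{cases}\tag{7}$$
Different layers use separate sources and erasures, so they are independent in every run. From now on, $b$ denotes all their bits, and $\delta_{d,r}$ denotes $\delta_d$ in layer $r$.

**Step 2: a parity that every experiment conceals.** Suppose there are $k\geq0$ matching indices. Choose a spanning tree of bidirected edges of $\mathcal H[D]$ and a cluster $d_0\in D$.

On each tree edge $e$, place a fair bit $g_e$ and a uniformly random set $I_e$ of matching indices. Give each $d\in D$ a private uniformly random set $I_d$ of matching indices. For each set $I$ of matching indices, give $d_0$ a private bit $\xi_I$ with
$$\mathbb E(-1)^{\xi_I}=(-1)^{|I|}\prod_{r\notin I}\rho_r .$$
All these sources are independent, and products over $r$ run over matching indices.

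Fix $\theta\in\{0,1\}$. If $I_e=I_d$ for every tree edge $e$ at $d$, define
$$m_d=\sum_{e\ni d}g_e+\sum_{r\in I_d}\delta_{d,r}+\mathbf 1\{d=d_0\}\,(\theta+\xi_{I_d}).$$
Otherwise let $m_d$ be a private fair bit. For $j\in A\setminus D$, let $m_j=0$.

Cluster $d$ can compute $m_d$ whenever its scope is $S_{T_*}(d)$. Indeed, that scope equals $S_{T_r}(d)$ for every matching $r$, so it holds the sources in $\delta_{d,r}$. The bits $b_j$ in $\delta_{d,r}$ belong to parents outside $D$, hence outside the SCC of $d$. This is all that the construction in Property 4 requires of $m_d$.

Condition on all variables of the layers of Step 1. The sum of $m_d$ over a nonempty proper subset of $D$ is fair, because it contains either a private fair bit or the bit $g_e$ of an edge leaving the subset. Thus:
$$\text{every proper subfamily of }(m_d)_{d\in D}\text{ is uniform and independent of }b.\tag{8}$$

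The sum over all of $D$ is also fair unless the $2|D|-1$ random sets all equal a common set $I$. Each choice of $I$ has probability $\kappa=2^{-k(2|D|-1)}$, and the sum is then $\theta+\xi_I+\sum_{r\in I}\Delta_r$. Summing over $I$ and using the independence of the layers gives
$$\mathbb E\Big[(-1)^{\sum_{d\in D}m_d}\,\Big|\,b\Big]=(-1)^\theta\kappa\prod_r\Big(\rho_r-\mathbb E\big[(-1)^{\Delta_r}\mid b^r\big]\Big).\tag{9}$$

**Step 3: the two systems.** Since $D\subseteq R$, there is a path in $\mathcal H[A]_{\underline W}$ from some $i_0\in D$ to some $i_n\in Y$. Add the output layer of Property 4 for this path, with $T=T_*$, $N=Y\cup W$ and the bits $m_j$ above. Property 3 and Theorem 1 give two systems $\mathcal M_0$ and $\mathcal M_1$, one for each $\theta$, on the same state spaces.

Both are positive under every intervention, by Step 1 and Properties 3(c) and 4(a). Their registers have the same law and are independent of the labels. So it suffices to compare the labels.

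*The data agree.* Consider an experiment $Z_r$, with any clamped values. If $r$ is not matching, some cluster of $D$ is clamped or has the wrong scope. The output layer then uses only a proper subfamily of $(m_d)_{d\in D}$, and (8) shows that the law of the labels does not depend on $\theta$.

If $r$ is matching, the factor with index $r$ in (9) is zero by (7). Together with (8), this shows that the whole family $(m_d)_{d\in D}$ is uniform and independent of $b$. Again the law of the labels does not depend on $\theta$.

*The effects differ.* Under any intervention $do(x)$, equations (7) and (9) and Property 4(b) give
$$\mathbb E\,\chi_{Y\cup W}=(-1)^\theta\,c\,\kappa\prod_r\rho_r\neq0 .$$
So the two systems have different laws for $(V_Y,V_W)$.

By Property 4(c), for each $W'\subseteq W$, the conditional mean of $\chi_{W'}$ given $(m,b)$ does not involve $m_{i_0}$. By (8), its conditional mean given $b$ therefore does not depend on $\theta$. These means determine the conditional law of $(o_j)_{j\in W}$ given $b$. Hence the law of $V_W$ is the same in both systems.

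The joint laws of $(V_Y,V_W)$ differ while the laws of $V_W$ agree. Therefore $\Pr(y\mid do(x),w)$ differs between $\mathcal M_0$ and $\mathcal M_1$ for some $y$ and $w$. ∎

### A.6 Proof of Corollary 1

Here $W=\emptyset$, so $R=A$. By Theorem 4, it suffices to show that $\mathcal H[\mathbb C]$ has a hedge exactly when some C-component $D$ of $\mathcal H[A]$ has an H-hedge.

Let $F$ be an H-hedge for $D$. As in A.5, it meets $X$. Keep the bidirected edges of $\mathcal H[F]$, and one directed edge towards $D$ out of each cluster of $F\setminus D$. This subgraph and its restriction to $D$ form a hedge with roots $D$.

Conversely, let $(\mathcal F,\mathcal F')$ be a hedge in $\mathcal H[\mathbb C]$. If $S_{\mathbb C}(i)$ meets $X$ for some $i\in A$, let $D$ be the C-component of $\mathcal H[A]$ containing $i$. Then $D\cup S_{\mathbb C}(i)$ is an H-hedge for $D$, by Property 1.

Otherwise, $A$ contains the scope in $\mathbb C$ of each of its members, so $\mathcal H[A]$ is the restriction of $\mathcal H[\mathbb C]$ to $A$. The subgraph $\mathcal F'$ lies in $A$, hence in a single C-component $D$. Let $F$ be the union of $D$ and the scopes $S_{\mathbb C}(i)$ of the vertices of $\mathcal F$. This set meets $X$, and all its members reach $D$ inside it. By Property 1, $\mathcal H[F]$ has a single C-component. So $F$ is an H-hedge for $D$. ∎

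### A.7 Proof of Corollary 2

An ioSCM assigns a solution function to each strongly connected set of variables. Its global compatibility condition is the implication of Definition 3 for nested such sets. Define $e^T$ by solving the SCCs of the variables in $T$ in topological order. If $T'\subseteq T$, each such SCC for $T'$ lies inside one for $T$. Global compatibility and induction in topological order then show that $T'$ is compatible with $T$. So (E1)–(E3) hold, and the proof of Theorem 3 applies.

Conversely, take the two families of maps built in A.5. Since $H=\emptyset$, Property 3(a) makes every subset of every $T$ compatible with $T$. Choose one representative variable in each cluster. Take any DMG compatible with $\mathcal G$, and add the edges of $\mathcal G$ between distinct representatives. The resulting DMG is still compatible with $\mathcal G$.

Let the representatives carry the constructed states, and let the other variables be private coins. For a strongly connected set $S$ of variables, let $T$ be the set of clusters whose representatives lie in $S$. Define the solution function of $S$ by $e^T$ on these representatives and by the coins elsewhere. These functions are globally compatible. We obtain two finite-valued ioSCMs that agree on the positive data and disagree on the effect.

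The statement about SC-hedges follows from the graphical equivalence in A.6, because $\mathcal H[\mathbb C]$ is the SC-projection when $H=\emptyset$. ∎
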